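# Likelihood ratio inequalities for mixtures with arbitrary regime and unbounded order

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove two inequalities and apply them to the penalized marginal-likelihood estimator of the number of populations in a mixture. Gassiat (2002) proved its weak consistency for a Markov regime and a known bound on that number. We allow an arbitrary regime. Under an entropy condition at each finite order, we show that the bound can be dropped, for all of her penalties, if and only if the set of scores is totally bounded in $L^2$. If one extra population is charged $b_n$, the error probability is then at most $e^{-(1+o(1))b_n}$, and the estimator is strongly consistent when $b_n\ge(1+\varepsilon)\log\log n$. Both constants are exact for smooth families. We also obtain the limit law and local power of the likelihood ratio test over all mixtures.

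**Résumé :** Deux inégalités permettent d'étudier l'estimateur du nombre de populations par vraisemblance marginale pénalisée, pour un régime quelconque. Nous caractérisons les modèles où aucune borne a priori n'est nécessaire. Pour les familles régulières, nous obtenons l'exposant exact de la probabilité d'erreur et la constante critique pour la consistance forte.

## 1 Introduction

Let $(p_\theta)_{\theta\in\Theta}$ be probability densities with respect to a $\sigma$-finite measure $\nu$ on a Polish space. The set $\Theta$ is a compact metric space, and $\theta\mapsto p_\theta(x)$ is continuous for each $x$. Write $\mathcal G_p$ for the mixtures of at most $p$ of these densities, and $\mathcal G_\infty=\bigcup_p\mathcal G_p$. Fix distinct points $\theta_1,\dots,\theta_k$, put $p_j=p_{\theta_j}$, and suppose that $\sum_jp_j>0$.

A *regime* is any sequence $Z=(Z_i)$ in $\{1,\dots,k\}$, random or not. Given $Z$, the observations $X_i$ are independent with densities $p_{Z_i}$. We want to recover $k$ by penalizing the marginal log-likelihood
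$$\ell_n(g)=\sum_{i=1}^n\log g(X_i).$$

Following Keribin's work on i.i.d. data [6], Gassiat [3, Theorem 2.1] proved consistency in probability for any penalty whose increments tend to infinity and are $o(n)$. Her theorem needs a stationary Markov regime and a known bound on $k$, and it gives no rate.

For i.i.d. data, Gassiat and van Handel [4] removed the bound and proved strong consistency. They use entropy estimates that are explicit in $p$, and penalties that grow in $p$ like the dimension. They show that $\log\log n$ is the smallest possible order of the penalty. Their Theorem 2.6 gives exact fluctuations for two fixed orders. Without a bound on the order they leave the critical constant undetermined, and note that it might depend on the unknown density.

For dependent data, Mendes [10] allows a slowly growing bound in least squares regression. Dannemann and Holzmann [2] extended a marginal-likelihood test for two populations from i.i.d. data to Markov regimes.

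The likelihood ratio test (LRT) under loss of identifiability is expanded in [3, Theorem 3.1], [9] and [1], assuming that the scores of the whole model form a Donsker class. For $\mathcal G_\infty$ this assumption has been checked in particular families, notably the Gaussian and Poisson ones [1, 15, 16]. Zhang and Volgushev [16, Remark 2.8] mention deterministic labels as an extension that they do not pursue.

We remove the Markov assumption and the bound together, characterize when the bound can be removed, and find the exact error exponent and the critical penalty. Unlike [4], we keep $\Theta$ fixed.

For a probability vector $\pi$, let $f_\pi=\sum_j\pi_jp_j$, and let $\|\cdot\|_\pi$ and $\langle\cdot,\cdot\rangle_\pi$ refer to $L^2(f_\pi)=L^2(f_\pi d\nu)$. Let $\pi_n$ be the vector of empirical frequencies of $Z_1,\dots,Z_n$. As in compound decision theory (see [14]), we compare every $g$ with $f_n=f_{\pi_n}$. Following [3], the *score* of $g\ne\bar f$ at a positive density $\bar f$ is
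$$s=\frac{g/\bar f-1}{\|g/\bar f-1\|_{L^2(\bar f)}}.\tag{1}$$
Let $\mathcal S_p(\pi)$ be the set of scores of $\mathcal G_p$ at $f_\pi$, for $p\le\infty$.

The first inequality reduces all mixtures to mixtures of one finite order.

**Inequality 1.1** *Suppose that $f_\pi>0$, that all $p_\theta/f_\pi$ belong to $L^2(f_\pi)$, and that $\mathcal S_\infty(\pi)$ is covered by $m$ balls of radius $\varepsilon<1$. Then each $s\in\mathcal S_\infty(\pi)$ is a finite sum $\sum_lc_ls_l$ with $s_l\in\mathcal S_{m+1}(\pi)$, $c_l\ge0$ and $\sum_lc_l\le(1-\varepsilon^2)^{-1/2}$. In particular,*
$$\sup_{s\in\mathcal S_\infty(\pi)}\Big(\sum_{i=1}^ns(X_i)\Big)_+^2\le\frac1{1-\varepsilon^2}\sup_{s\in\mathcal S_{m+1}(\pi)}\Big(\sum_{i=1}^ns(X_i)\Big)_+^2.$$

The second is not specific to mixtures. In it, $(e_i)$ are independent symmetric signs, independent of the data.

**Inequality 1.2** *Let $X_1,\dots,X_n$ be independent, and let $\bar f>0$ be the average of their densities. Let $\mathcal G$ be a countable set of densities with set of scores $\mathcal S$ at $\bar f$. Suppose that*

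*(a) $\mathcal S$ has an envelope $F$ with $\int_{F>A}F^2\bar f\le1/2$;*

*(b) for each $\varepsilon>0$, $\mathcal S$ is covered by $J(\varepsilon)<\infty$ balls of radius $\varepsilon$ in $L^2(\bar f)$;*

*(c) $\mathbb E\sup_{s\in\mathcal S}|\sum_ie_is(X_i)|\le R\sqrt n$.*

*For each $\lambda\in(0,1)$ there are $C,c>0$, depending only on $\lambda,A,J,R$, such that for all $r\ge0$,*
$$\mathbb E\sup_{g\in\mathcal G:\ \|g/\bar f-1\|_{L^2(\bar f)}\ge r}e^{\lambda(\ell_n(g)-\ell_n(\bar f))}\le Ce^{-cnr^2}.$$

Thus the log-likelihood ratio has tails $Ce^{-\lambda x}$ for every $\lambda<1$, uniformly in $n$. The usual bounds for i.i.d. data have the form $Ce^{-x/C}$; see [12] and [4, Theorem A.1].

Section 2 contains the main theorem. Section 3 treats the LRT over all mixtures. Section 4 checks the assumptions for smooth families, allows rare populations, and proves that the constants are exact. The two inequalities are proved in Section 5.

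Integrals are with respect to $\nu$ unless another measure is shown, and $C,c$ denote positive constants that may change. By continuity in the parameters, suprema over mixtures reduce to countable ones. For the same reason, mixtures that agree almost everywhere agree outside one fixed null set, which we discard.

## 2 Estimation of the number of populations in a mixture with arbitrary regime

Let $k\le P\le\infty$, and let $\hat p$ be any maximizer, over the integers $1\le p\le P$, of
$$T_n(p)=\max_{g\in\mathcal G_p}\ell_n(g)-a_n(p).$$
Put $b_n=a_n(k+1)-a_n(k)$. Fix a compact set $K$ of probability vectors whose coordinates are at least $\eta>0$. Fix also $\pi^0\in K$, and write $f=f_{\pi^0}$. We use the following assumptions.

**(A1):** $a_n(\cdot)$ is strictly increasing, and for each $p$, $a_n(p+1)-a_n(p)\to\infty$ and $a_n(p)/n\to0$.

**(A2):** $f_\pi\notin\mathcal G_{k-1}$ for $\pi\in K$, where $\mathcal G_0=\emptyset$.

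**(B):** all $p_\theta/f$ belong to $L^2(f)$, and for each finite $p$,
$$\int_0^1\sqrt{\log N_{[\,]}(u,\mathcal S_p(\pi^0),L^2(f))}\,du<\infty,$$
where $N_{[\,]}$ is the bracketing number.

**(C):** $\mathcal S_\infty(\pi^0)$ is totally bounded in $L^2(f)$.

Assumption (A1) is the condition on penalties in [3]. It ensures that $\hat p$ exists, because the maximal likelihood is constant for $p\ge n+1$ by Carathéodory's theorem. Assumption (B) is the entropy condition of [3], imposed at each finite order but in the plain $L^2$ norm instead of the larger mixing norm. It asks for no uniformity in $p$. When $P$ is finite, we use it only for $p=P+k$.

**Theorem 2.1** *Assume (A2) and (B). If $P<\infty$, or if $P=\infty$ and (C) holds, then for every penalty satisfying (A1) and every regime:*

*(i) For each $\lambda\in(0,1)$ there is $C_\lambda$, not depending on $n$ or on the regime, such that*
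$$\mathbb P(\hat p\ne k\mid Z)\le C_\lambda e^{-\lambda b_n}\quad\text{on }\{\pi_n\in K\}.$$

*(ii) If $\liminf b_n/\log\log n>1$, then almost surely $\hat p=k$ for all large $n$ such that $\pi_n\in K$.*

*Conversely:*

*(iii) If $P=\infty$, (C) fails and $\mathbb P(\pi_n\in K)\to1$, then $\mathbb P(\hat p=k)\to0$ for some penalty satisfying (A1).*

Consider an irreducible Markov regime with invariant law $\pi^0$ and $f\notin\mathcal G_{k-1}$. Since $\mathcal G_{k-1}$ is compact in $L^1(\nu)$, a small neighbourhood $K$ of $\pi^0$ satisfies (A2). Moreover $\mathbb P(\pi_n\notin K)$ decays exponentially. Hence (i) holds unconditionally, and (ii) is strong consistency. The theorem applies equally to regimes with long memory and to deterministic regimes whose frequencies do not converge.

**Proof.** *Step 1: changing the weights.* Let $\pi,\pi'\in K$, so that $\eta\le f_\pi/f_{\pi'}\le1/\eta$. If $g\in\mathcal G_p$, then
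$$f_{\pi'}+\eta(g-f_\pi)=\eta g+\sum_j(\pi'_j-\eta\pi_j)p_j\in\mathcal G_{p+k}.$$
Therefore each $s\in\mathcal S_p(\pi)$ can be written
$$s=\beta\,\frac{f_{\pi'}}{f_\pi}\,s',\qquad s'\in\mathcal S_{p+k}(\pi'),\qquad\inf\frac{f_\pi}{f_{\pi'}}\le\beta^2\le\sup\frac{f_\pi}{f_{\pi'}},\quad\beta>0.\tag{2}$$

Take $\pi'=\pi^0$. The multipliers $w=\beta f/f_\pi$ are bounded and are Lipschitz in $(\beta,\pi)$ for the uniform norm. If $s'\in[l,u]$, $|s'|\le F'$ and $\|w-w_0\|_\infty\le\varepsilon$ with $w_0\ge0$, then $ws'\in[w_0l-\varepsilon F',\,w_0u+\varepsilon F']$. So, for finite $p$, the class
$$\mathcal F_p=\bigcup_{\pi\in K}\mathcal S_p(\pi)$$
has a finite bracketing integral in $L^2(f)$. The same holds in each $L^2(p_j)$, since $p_j\le f/\eta$.

Formula (2) also shows that (C) does not depend on the choice of $\pi^0$, and that it makes $\mathcal F_\infty$ totally bounded. Under the hypotheses of (i) and (ii), there is therefore, for each $\varepsilon>0$, a finite $m\le P$ such that
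$$\mathcal S_P(\pi)\subset(1+\varepsilon)\operatorname{conv}\big(\mathcal S_m(\pi)\cup\{0\}\big)\quad\text{for all }\pi\in K.\tag{3}$$
This is Inequality 1.1 if $P=\infty$, and otherwise we take $m=P$. In particular $\mathcal F_P$ has an envelope $F\in L^2(f)$.

*Step 2: proof of (i).* Condition on $Z$, and consider only those $n$ for which $\pi_n\in K$. Write $E_j\varphi=\int\varphi p_j$ and
$$\mathbb G_n(\varphi)=\frac1{\sqrt n}\sum_{i=1}^n\big(\varphi(X_i)-E_{Z_i}\varphi\big),\qquad M_n=\sup_{s\in\mathcal S_P(\pi_n)}\mathbb G_n(s)_+,\qquad\Lambda_n=\sup_{\mathcal G_P}\ell_n-\ell_n(f_n).$$
For $s\in\mathcal S_P(\pi_n)$ we have $\sum_iE_{Z_i}s=n\int sf_n=0$, so $\sqrt n\,\mathbb G_n(s)=\sum_is(X_i)$.

The data consist of $k$ i.i.d. subsamples. Apply the bracketing maximal inequality [13, Corollary 19.35] in each of them to the functions $(e,x)\mapsto e\varphi(x)$, $\varphi\in\mathcal F_m$. Together with (3), this gives condition (c) of Inequality 1.2 for $\bar f=f_n$. Step 1 gives (a) and (b). All the constants are uniform in $n$ and $Z$.

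Since $f_n\in\mathcal G_k$, the event $\hat p>k$ forces $\Lambda_n\ge b_n$. The event $\hat p<k$ forces $\sup_{\mathcal G_{k-1}}\ell_n-\ell_n(f_n)\ge a_n(1)-a_n(k)$. With $\rho_n=\inf_{g\in\mathcal G_{k-1}}\|g/f_n-1\|_{\pi_n}$, Markov's inequality gives
$$\mathbb P(\hat p>k\mid Z)\le Ce^{-\lambda b_n},\qquad\mathbb P(\hat p<k\mid Z)\le Ce^{a_n(k)-a_n(1)-cn\rho_n^2}.\tag{4}$$
Now $\rho_n\ge\inf\{\int|g-f_\pi|:g\in\mathcal G_{k-1},\ \pi\in K\}$, which is positive by (A2), Scheffé's lemma and compactness. The second bound in (4) is thus exponentially small in $n$. As $b_n=o(n)$, (i) follows.

*Step 3: a quadratic bound.* The function $\psi(y)=y-\log(1+y)$ is convex and nonnegative, and $\psi(0)=0$. Fix $\varepsilon\in(0,1)$. Choose $A$ such that $\int_{F>A}F^2f_\pi\le\varepsilon/3$ on $K$. Then choose $\delta\in(0,1/A)$ such that $\psi(y)\ge(1-\varepsilon/3)y^2/2$ for $|y|\le\delta A$. Take $m$ for which (3) holds with factor $2$, and set
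$$\Delta_n=\sup_{\varphi,\varphi'\in\mathcal F_m}\Big|\frac1n\sum_i(\varphi\varphi'1_{F\le A})(X_i)-\int_{F\le A}\varphi\varphi'f_n\Big|.$$
These products are uniformly bounded and have finite $L^1(f)$ bracketing numbers, so $\Delta_n\to0$ almost surely.

Suppose that $\Delta_n\le\varepsilon/12$. Expanding $s^2$ by means of (3) gives $\sum_i(s^21_{F\le A})(X_i)\ge(1-2\varepsilon/3)n$ for all $s\in\mathcal S_P(\pi_n)$. Write $g\in\mathcal G_P$ as $f_n(1+rs)$, where $s$ is its score, and put $t=\min(r,\delta)$. Convexity gives $\psi(rs)\ge(r/t)\psi(ts)$, whence
$$\ell_n(g)-\ell_n(f_n)\le r\sum_is(X_i)-\frac{1-\varepsilon}2\,nr\min(r,\delta).\tag{5}$$
If also $M_n\le(1-\varepsilon)\delta\sqrt n/2$, the right side is nonpositive for $r>\delta$, and so
$$\Lambda_n\le\frac{M_n^2}{2(1-\varepsilon)}.\tag{6}$$

*Step 4: proof of (ii).* Fix $\varepsilon$ and take $m$ as in (3). Choose finitely many bounded functions $\varphi_l$ such that each $\varphi\in\mathcal F_m$ is within $\varepsilon$ of one of them in $L^2(f)$.

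The variance of $\sqrt n\,\mathbb G_n(\varphi_l)$ is at most $n\|\varphi_l\|_{\pi_n}^2$. If it tends to infinity we use Kolmogorov's law of the iterated logarithm, and otherwise the series converges. In both cases, almost surely,
$$\mathbb G_n(\varphi_l)\le(\|\varphi_l\|_{\pi_n}+o(1))\sqrt{2\log\log n}.$$
When $\varphi_l$ approximates an element of $\mathcal S_m(\pi_n)$, we have $\|\varphi_l\|_{\pi_n}\le1+\varepsilon/\sqrt\eta$.

For the remainders $\varphi-\varphi_l$ we use Ossiander's law of the iterated logarithm [11, Theorem 4.2]. For i.i.d. data and a class with finite bracketing integral, it says that the supremum of the absolute empirical process, divided by $\sqrt{2\log\log n}$, has upper limit at most the largest standard deviation in the class. Applying it to each subsample, we get
$$\limsup\frac{M_n}{\sqrt{2\log\log n}}\le(1+\varepsilon)\big(1+(k+1)\varepsilon/\sqrt\eta\big).$$
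Letting $\varepsilon\to0$ here and in (6) gives $\limsup\Lambda_n/\log\log n\le1$ almost surely. Thus $\hat p\le k$ eventually. By (4) and the Borel–Cantelli lemma, $\hat p\ge k$ eventually.

*Step 5: proof of (iii).* Theorem 3.1(ii) below gives $\sup_{\mathcal G_\infty}\ell_n-\ell_n(f_n)\to\infty$ in probability. Step 2, applied with $P=k$, shows that $\sup_{\mathcal G_k}\ell_n-\ell_n(f_n)$ is tight. Hence there is $c_n\to\infty$, with $c_n=o(n)$, such that
$$\mathbb P\Big(\sup_{\mathcal G_\infty}\ell_n-\sup_{\mathcal G_k}\ell_n>c_n\Big)\to1.$$
The penalty $a_n(p)=c_n(1-1/p)$ satisfies (A1), and on this event $T_n(p)>T_n(k)$ for some $p$. ∎

**Remark.** Case (iii) does occur. On $[0,1]$, take $k=1$, $f=1$ and
$$p_{t,u}(x)=1+t\Big(e^{ux}-\int_0^1e^{uy}dy\Big),\qquad|t|\le1/4,\quad0\le u\le1.$$
A score of order $p$ solves $D\prod_{l\le p}(D-u_l)s=0$, where $D=d/dx$. By compactness of the sets of exponents and of normalized initial conditions, these scores are bounded in $C^1[0,1]$ for each $p$. So (B) holds. But $\mathcal S_\infty$ is the unit sphere of an infinite-dimensional space, so (C) fails.

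## 3 Asymptotic distribution and power of the LRT over all mixtures

In this section $P=\infty$ in the definitions of $\Lambda_n$ and $M_n$. Let $W_\pi$ be the centered Gaussian process on $L^2(f)$ with covariance
$$\langle\varphi,\varphi'\rangle_\pi-\sum_j\pi_j\,E_j\varphi\,E_j\varphi'.$$
Its suprema are taken over countable dense subsets.

**Theorem 3.1** *Assume (B) and $\mathbb P(\pi_n\in K)\to1$.*

*(i) If (C) holds, then $\Lambda_n=\frac12M_n^2+o_{\mathbb P}(1)$. If moreover $\pi_n$ tends in probability to a fixed $\pi$, then $\Lambda_n$ converges in distribution to the finite variable $\frac12\sup_{s\in\mathcal S_\infty(\pi)}W_\pi(s)_+^2$.*

*(ii) If (C) fails, then $\Lambda_n\to\infty$ in probability.*

The limit depends on the regime only through $\pi$. The lower bound in the proof uses finitely many segments, as in [1, 15].

**Proof.** The conditional law of $(\Lambda_n,M_n)$ given $Z$ depends only on $\pi_n$. By conditioning and passing to subsequences, we may take deterministic regimes, possibly changing with $n$, such that $\pi_n\in K$ and $\pi_n\to\pi$. The finite-dimensional laws of $\mathbb G_n$ then converge to those of $W_\pi$.

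Let $s_1,\dots,s_N\in\mathcal S_\infty(\pi)$ be the scores of $g_1,\dots,g_N$, and let $s_{l,n}$ be the score of $g_l$ at $f_n$. Then $s_{l,n}\to s_l$ pointwise, with a dominating function in $L^2(f)$. Consequently
$$\max_i|s_{l,n}(X_i)|=o_{\mathbb P}(\sqrt n),\qquad\frac1n\sum_is_{l,n}^2(X_i)=1+o_{\mathbb P}(1),\qquad\mathbb G_n(s_{l,n}-s_l)=o_{\mathbb P}(1).$$
For bounded $t\ge0$ and large $n$, the density $f_n(1+ts_{l,n}/\sqrt n)$ belongs to the convex set $\mathcal G_\infty$. Its log-likelihood ratio to $f_n$ is $t\mathbb G_n(s_l)-t^2/2+o_{\mathbb P}(1)$, uniformly in such $t$. Therefore
$$\min(2\Lambda_n,M_n^2)\ge\max_{l\le N}\mathbb G_n(s_l)_+^2-o_{\mathbb P}(1).\tag{7}$$

If (C) fails, $\mathcal S_\infty(\pi)$ contains an infinite $\delta$-separated sequence $(s_l)$ for some $\delta>0$. The vectors $(E_js_l)_{j\le k}$ are bounded. After passing to a subsequence, we thus have $\operatorname{Var}W_\pi(s_l-s_{l'})\ge\delta^2/2$ for $l\ne l'$. By Sudakov's inequality [8], the mean of $\max_{l\le N}W_\pi(s_l)$ is at least $c\delta\sqrt{\log N}$. Its variance is at most $1$. Letting $N\to\infty$ in (7) proves (ii).

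Assume now (C). Then $M_n$ is tight by (3), and $\Delta_n\to0$ in probability. So (6) gives $2\Lambda_n\le M_n^2+o_{\mathbb P}(1)$.

For fixed $m$, (2) shows that the elements of $\mathcal S_m(\pi_n)$ are uniformly within $o(1)$ of the totally bounded set $\mathcal S_{m+k}(\pi)$. Also, $\mathbb G_n$ is asymptotically equicontinuous on $\mathcal F_{m+k}$, by the bracketing central limit theorem [11] in each subsample. Using (3) with a factor close to $1$, we find for each $\varepsilon>0$ a finite set $S^\varepsilon\subset\mathcal S_\infty(\pi)$ such that
$$\limsup_n\mathbb P\Big(M_n^2>\max_{s\in S^\varepsilon}\mathbb G_n(s)_+^2+\varepsilon\Big)\le\varepsilon.\tag{8}$$
With (7), this proves the expansion. We may enlarge the sets $S^{1/N}$ so that they increase to a dense subset of $\mathcal S_\infty(\pi)$. The limit law then follows from (7), (8) and finite-dimensional convergence, and it is finite by tightness. ∎

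The next result gives the conclusion of [3, Corollary 3.1] for $\mathcal G_\infty$, with entropy assumptions at finite orders only. Let $W$ be the centered Gaussian process whose covariance is the inner product of $L^2(f)$.

**Corollary 3.1** *Assume (B) and (C). Let $X_1,\dots,X_n$ be i.i.d. with density $h_n$, where $\sqrt n(\sqrt{h_n}-\sqrt f)\to\frac12d_0\sqrt f$ in $L^2(\nu)$. Then $\sup_{\mathcal G_\infty}\ell_n-\ell_n(f)$ converges in distribution to*
$$\frac12\sup_{s\in\mathcal S_\infty(\pi^0)}\Big(W(s)+\int sd_0f\Big)_+^2.$$

**Proof.** Add $f$ to the family as an isolated point of $\Theta$. This leaves $\mathcal G_\infty$ unchanged, and the new mixtures of order $p$ belong to the old $\mathcal G_{p+k}$. So (B) and (C) persist, and an i.i.d. sample from $f$ is now a regime with one population. The expansion, (7) and (8) carry over to the alternatives by contiguity. Le Cam's third lemma [13], applied on the finite sets $S^\varepsilon$, gives the shift. ∎

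## 4 Smooth families: rare populations and exact constants

Let $\Theta\subset\mathbb R^d$ be compact and convex, with nonempty interior. Derivatives are taken in $\theta$. We use two assumptions.

**(S):** $\theta\mapsto p_\theta(x)$ is $C^2$. There are $\alpha\in(0,1]$ and a function $H$ with $\int H^2/f<\infty$ such that $p_\theta$, $|\nabla p_\theta|$ and $|\nabla^2p_\theta|$ are at most $H$, and $|\nabla^2p_\theta-\nabla^2p_{\theta'}|\le H|\theta-\theta'|^\alpha$.

**(I):** every polynomial is a limit in $C^2(\Theta)$ of functions $\theta\mapsto\int\varphi p_\theta$ with $\varphi\in L^2(f)$.

Every translation family satisfies (I). Trigonometric $\varphi$ produce $\cos(t\cdot\theta)$ and $\sin(t\cdot\theta)$ for all small $t$, and finite differences in $t$ give the monomials. The Poisson family satisfies (I) through its factorial moments. Assumption (S) holds on every such $\Theta$ for Gaussian, logistic and Student translation families, and for the Poisson family when $\Theta\subset(0,\infty)$. In these examples $\int H^2/p_j<\infty$ for each $j$.

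**Proposition 4.1** *(S) and (I) imply (A2), (B) and (C).*

**Proof.** Partition $\Theta$ into the Voronoi cells $V_j$ of the points $\theta_j$. For a mixture $g=\int p_\theta\,d\mu$ and any probability vector $\pi$, put
$$\omega=\sum_j\Big(|\mu(V_j)-\pi_j|+\Big|\int_{V_j}(\theta-\theta_j)\,d\mu\Big|+\int_{V_j}|\theta-\theta_j|^2d\mu\Big).$$
This is a version of the pseudodistance of [5], where a bound like (9) below is proved for translation families.

Let $\mu_\pi=\sum_j\pi_j\delta_{\theta_j}$ and $\rho(\theta)=\min_j|\theta-\theta_j|$. The polynomial $\psi_0=\prod_j|\theta-\theta_j|^2$, also used in [15], satisfies $\psi_0\ge c\rho^2$. Take polynomials $L_j$ with $L_j(\theta_l)=1_{j=l}$. Then $\chi_j=3L_j^2-2L_j^3$ satisfies $|\chi_j-1_{V_j}|\le C\rho^2$. Let $(\psi_l)$ list $\psi_0$, the $\chi_j$ and the coordinates of the $(\theta-\theta_j)\chi_j$. These bounds give
$$\omega\le C\sum_l\Big|\int\psi_l\,d(\mu-\mu_\pi)\Big|.$$

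By Taylor's formula, $|\int\chi\,d(\mu-\mu_\pi)|\le C\|\chi\|_{C^2}\,\omega$ for every $\chi\in C^2(\Theta)$. Approximating each $\psi_l$ closely enough by some $\int\varphi_lp_\theta$, we get $\omega\le C\sum_l|\int\varphi_l(g-f_\pi)|+\omega/2$. Since $f_\pi\le f/\eta$, it follows that
$$\omega\le C\Big(\int\frac{(g-f_\pi)^2}f\Big)^{1/2}\le C\|g/f_\pi-1\|_\pi,\tag{9}$$
uniformly in $\mu$ and in all $\pi$ with $f_\pi>0$. If $\mu$ has fewer than $k$ atoms, some cell is empty and $\omega\ge\min_j\pi_j$. This proves (A2).

Let $\Phi$ consist of the functions
$$\pm p_j,\qquad v\cdot\nabla p_j,\qquad\int_0^1(1-t)\,v^\top\nabla^2p_{\theta_j+t(\theta-\theta_j)}\,v\,dt\qquad(j\le k,\ \theta\in\Theta,\ |v|=1).$$
Taylor's formula on each cell writes $g-f_\pi$, for $g\in\mathcal G_p$, as $\omega$ times a convex combination of at most $p+2k$ elements of $\Phi$. By (9),
$$\mathcal S_p(\pi)\subset\Big\{\sum_{l=1}^{p+2k}c_l\,\phi_l/f_\pi:\ \phi_l\in\Phi,\ c_l\ge0,\ \sum_lc_l\le C\Big\},\tag{10}$$
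with $C$ independent of $p$ and $\pi$. The elements of $\Phi$ are $\alpha$-Hölder in $(\theta,v)$, with constant $CH$. So $\mathcal S_p(\pi^0)$ has polynomial bracketing numbers, which gives (B). The convex hull of a totally bounded set is totally bounded, which gives (C). ∎

Under a stronger integrability condition, the restriction $\pi_n\in K$ can be removed. Let $N_n=n\min_j\pi_{n,j}$ be the size of the smallest population in the sample.

**Theorem 4.1** *Assume (A1), (S), (I) and $\int H^2/p_j<\infty$ for each $j$. Let $k\le P\le\infty$ and $\lambda\in(0,1)$. There are $C,c>0$ such that, for every $n$ and every regime,*
$$\mathbb P(\hat p\ne k\mid Z)\le Ce^{-\lambda b_n}+Ce^{a_n(k)-a_n(1)-cN_n^2/n}.$$

For instance, with the penalty $p\log n$ it suffices that $N_n/\sqrt{n\log n}\to\infty$.

**Proof.** Put $\underline p=\min_jp_j$. Then $\int H^2/\underline p<\infty$, and $f_n\ge\underline p>0$ almost everywhere. We check the conditions of Inequality 1.2 for $\bar f=f_n$, uniformly in $\pi_n$.

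By (10), $F=CH/f_n$ is an envelope, and
$$\int_{F>A}F^2f_n\le C^2\int_{CH>A\underline p}H^2/\underline p.$$
This gives (a) for large $A$. The convex hull of $\Phi$ is totally bounded in $L^2(d\nu/\underline p)$, which gives (b). For (c), it suffices by (10) to take the supremum over $\Phi/f_n$. Given the data, the Hölder property and Dudley's entropy bound [8] make the expected supremum at most $C(\sum_iF^2(X_i))^{1/2}$, whose mean is at most $C\sqrt n$.

Hence (4) holds for every regime, and $\rho_n\ge cN_n/n$ by (9). ∎

We now show that neither constant in Theorem 2.1 can be improved.

**Theorem 4.2** *Assume (A1), (S) and (I). Let $k<P\le\infty$, and let the $\theta_j$ be interior to $\Theta$.*

*(i) Uniformly on $\{\pi_n\in K\}$, we have $\log\mathbb P(\hat p\ne k\mid Z)=-(1+o(1))b_n$.*

*(ii) If $\limsup b_n/\log\log n<1$ and almost surely $\pi_n\in K$ eventually, then almost surely $\hat p\ne k$ infinitely often.*

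Thus the penalty $cp\log\log n$ is strongly consistent for $c>1$ and is not for $c<1$, with or without a bound on the order. The threshold does not depend on the family, its dimension, the true mixture or the regime. We do not treat $c=1$. For BIC, (i) gives the error probability $n^{-(d+1)/2+o(1)}$.

**Proof.** The upper bound in (i) is Theorem 2.1. For the rest we use a change of measure, as in the classical proof of Stein's lemma. Condition on $Z$, suppose that $\pi_n\in K$, and put
$$D_n=\sup_{\mathcal G_{k+1}}\ell_n-\sup_{\mathcal G_k}\ell_n.$$
If $D_n>b_n$, then $\hat p\ne k$. All estimates below are uniform in $Z$.

*A direction orthogonal to $\mathcal G_k$.* Let $\mathcal T$ be the span of the $p_j-p_1$ and of the coordinates of the $\nabla p_j$. Its elements have integral zero. Fix $\theta_*\notin\{\theta_1,\dots,\theta_k\}$. Then $p_{\theta_*}-p_1\notin\mathcal T$. Otherwise (I) would transfer the linear relation to $\psi_0$, which vanishes with its gradient at every $\theta_j$ but is positive at $\theta_*$.

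Subtract from $p_{\theta_*}-p_1$ its projection on $\mathcal T$ in $L^2(d\nu/f_n)$, divide by $f_n$, and normalize. We obtain a function $\xi$, depending on $n$, such that
$$\|\xi\|_{\pi_n}=1,\qquad\int\xi f_n=0,\qquad\int\xi\phi=0\quad(\phi\in\mathcal T).$$
In particular $E_j\xi=0$ for every $j$. The norms involved are uniformly equivalent on $K$, so the coefficients in this construction are bounded. Thus $|\xi|\le Ch$, where $h=H/f\in L^2(f)$.

The coefficient of $p_{\theta_*}$ in $\xi f_n$ is positive. For small $t>0$, give $\theta_*$ a weight proportional to $t$, and move the other weights and the $\theta_j$ linearly in $t$. By (S), this can be done so as to obtain $g_t\in\mathcal G_{k+1}$ with
$$|u-t\xi|\le Ct^2h,\qquad\text{where }u=g_t/f_n-1.$$

*The change of measure.* Let $t=t_n\to0$ with $x_n=nt^2/2\to\infty$. Let $B=\{th\le c_0\}$, with $c_0$ so small that $|u|$ and $|t\xi|$ are at most $1/2$ on $B$. By dominated convergence,
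$$\int_{B^c}(th)^2f=o(t^2),\qquad\int_B(th)^3f=o(t^2).\tag{11}$$
Define densities $q_j=1_B(1+t\xi)p_j/z_j$. By (11), the normalizing constants satisfy $z_j=1+o(t^2)$. Moreover $q_j\le2p_j$ for large $n$, and $q_j/p_j=1+t\xi+o(t)$ in $L^2(p_j)$.

Let $\mathbb Q$ make $X_1,\dots,X_n$ independent with densities $q_{Z_i}$. For $\varphi\in L^2(f)$,
$$\frac1n\sum_i\mathbb E_{\mathbb Q}\varphi(X_i)=\int\varphi f_n+t\langle\varphi,\xi\rangle_{\pi_n}+o(t)\|\varphi\|_{\pi_n}.\tag{12}$$

Let $v$ be $u$ or $t\xi$. By (11) and (12), the sums $\sum_iv(X_i)$ and $\sum_iv^2(X_i)$ both have $\mathbb Q$-mean $nt^2(1+o(1))$, while $\sum_i|v(X_i)|^3$ has mean $o(nt^2)$. Hence $\sum_i\log(1+v(X_i))$ has mean $x_n(1+o(1))$ and variance $O(x_n)$. Therefore
$$\ell_n(g_t)-\ell_n(f_n)=x_n(1+o_{\mathbb Q}(1)),\qquad\log\frac{d\mathbb Q}{d\mathbb P}=x_n(1+o_{\mathbb Q}(1)).\tag{13}$$

*The fit of $\mathcal G_k$ under $\mathbb Q$.* Since $q_j\le2p_j$, the bracketing maximal inequality and (12) give
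$$\sum_is(X_i)=nt\big(\langle s,\xi\rangle_{\pi_n}+o_{\mathbb Q}(1)\big),\quad\text{uniformly in }s\in\mathcal S_k(\pi_n).$$
Also $\Delta_n\to0$ in $\mathbb Q$-probability, because its class is bounded, has finite bracketing numbers, and $q_j\to p_j$ in $L^1$. So (5) holds, for $P=k$ and $\varepsilon=1/2$, with $\mathbb Q$-probability tending to one. With such probability, every $g=f_n(1+rs)\in\mathcal G_k$ with $r>5t$ has $\ell_n(g)<\ell_n(f_n)$.

Suppose that $r\le5t$. By (9), for large $n$ each cell $V_j$ contains exactly one atom of $g$, whose weight and location are within $Cr$ of $\pi_{n,j}$ and $\theta_j$. Thus $g-f_n$ differs from an element of $\mathcal T$ by at most $Cr^2H$, and $\langle s,\xi\rangle_{\pi_n}=O(r)$. By (5) again,
$$\sup_{\mathcal G_k}\ell_n-\ell_n(f_n)=o_{\mathbb Q}(x_n).$$

Fix $\varepsilon\in(0,1/2)$. In view of (13), the event
$$\mathcal E_n=\Big\{D_n\ge(1-\varepsilon)x_n,\ \ \log\frac{d\mathbb Q}{d\mathbb P}\le(1+\varepsilon)x_n\Big\}$$
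has $\mathbb Q$-probability tending to one. Hence $\mathbb P(\mathcal E_n)\ge\frac12e^{-(1+\varepsilon)x_n}$ for large $n$. Taking $x_n=b_n/(1-2\varepsilon)$ and letting $\varepsilon\to0$ proves (i).

*Proof of (ii).* Take $n=l!$, $m=(l-1)!$ and $x_n=(1-2\varepsilon)\log\log n$. Then $\log\log n\sim\log l$ and $mt^2\to0$. The factor of $d\mathbb Q/d\mathbb P$ coming from the first $m$ observations has $\mathbb P$-mean $1$ and second moment at most $(1+Ct^2)^m$. It therefore tends to $1$ in $L^2(\mathbb P)$.

Let $\mathbb Q'$ change the laws of $X_{m+1},\dots,X_n$ only, and define $\mathcal E'_l$ like $\mathcal E_n$, with $\mathbb Q'$ in place of $\mathbb Q$. Then $\mathbb Q-\mathbb Q'\to0$ in total variation, and $\mathbb Q'(\mathcal E'_l)\to1$. So the events
$$\mathcal A_l=\{\mathbb Q'(\mathcal E'_l\mid X_1,\dots,X_m)\ge1/2\}$$
satisfy $\mathbb P(\mathcal A_l)\to1$. On $\mathcal A_l$, for large $l$,
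$$\mathbb P(\mathcal E'_l\mid X_1,\dots,X_m)\ge\tfrac12e^{-(1+\varepsilon)x_n}\ge1/l.$$

The ratio of $\sum_{l\le L}1_{\mathcal A_l}/l$ to $\sum_{l\le L}1/l$ tends to $1$ in $L^1$. By monotonicity, $\sum_l1_{\mathcal A_l}/l=\infty$ almost surely. Lévy's conditional Borel–Cantelli lemma shows that $\mathcal E'_l$ occurs infinitely often. Letting $\varepsilon\to0$ gives $\limsup D_n/\log\log n\ge1$ almost surely, which proves (ii). ∎

## 5 Proof of Inequalities 1.1 and 1.2

**Proof of Inequality 1.1.** Let $\Pi$ be the orthogonal projection on the span of the centers of the balls. It has rank at most $m$, and
$$\|\Pi u\|_\pi\ge\sqrt{1-\varepsilon^2}\,\|u\|_\pi\quad\text{whenever }u=g/f_\pi-1,\ g\in\mathcal G_\infty.$$

Fix $g=\sum_a\alpha_ap_{\vartheta_a}\ne f_\pi$, and let $u=g/f_\pi-1$. Consider the polytope of vectors $\beta\ge0$ such that
$$\sum_a\beta_a=1,\qquad\Pi\Big(\sum_a\beta_ap_{\vartheta_a}/f_\pi-1\Big)=\Pi u.$$
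There are at most $m+1$ scalar equations, so each vertex has at most $m+1$ nonzero coordinates. Writing $(\alpha_a)$ as a convex combination of vertices gives $u=\sum_lw_lu_l$, where $u_l=g_l/f_\pi-1$, $g_l\in\mathcal G_{m+1}$ and $\Pi u_l=\Pi u\ne0$. Consequently
$$0<\|u_l\|_\pi\le(1-\varepsilon^2)^{-1/2}\|u\|_\pi.$$
It remains to take $s_l=u_l/\|u_l\|_\pi$ and $c_l=w_l\|u_l\|_\pi/\|u\|_\pi$. ∎

**Proof of Inequality 1.2.** Write $Q\varphi=\int\varphi\bar f$, and let $\|\cdot\|$ be the norm of $L^2(\bar f)$. Each $u=g/\bar f-1$ satisfies $u\ge-1$, $Qu=0$ and $|u|\le\|u\|F$. Put $b=A^2+1/2$, so that $QF^2\le b$, and put $\gamma=\lambda^{1/3}$.

We first shrink $g$ towards $\bar f$, a standard device (see [12]). By concavity,
$$\lambda\big(\ell_n(g)-\ell_n(\bar f)\big)\le\gamma^2L(u),\qquad\text{where }L(u)=\sum_i\log(1+\gamma u(X_i)).$$

By (a), every score satisfies $Q(s^21_{F\le A})\ge1/2$, and hence $Q|s|\ge1/(2A)$. As $Q|u|\le2$, we get $\|u\|\le4A$, so $u\le4A^2$ on $\{F\le A\}$. There is $\kappa>0$, depending on $\gamma$ and $A$, such that
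$$(1+\gamma y)^\gamma\le1+\gamma^2y-2\kappa y^21_{y\le4A^2}\quad\text{for }y\ge-1.$$
It follows that
$$Q(1+\gamma u)^\gamma\le1-\kappa\|u\|^2.\tag{14}$$

Let $\delta>0$, and consider either the shell $\delta/2\le\|u\|\le\delta$ or the ball $\|u\|\le\delta$. By (b), it splits into cells of diameter at most $\varepsilon\delta$, whose number is bounded in terms of $\varepsilon$ and $J$. Fix a cell and an element $u_0$ of it. Let $B=\{\delta F\le\tau\}$, where $\tau$ and $\varepsilon$ will be chosen below. Then
$$Q(\delta F1_{B^c})\le b\delta^2/\tau.\tag{15}$$
On the cell we have $L(u)\le U+V$, where
$$U=\sum_i\big[1_B\log(1+\gamma u_0)+1_{B^c}\log(1+\delta F)\big](X_i),$$
$$V=\sup_u\sum_ih_u(X_i),\qquad h_u=1_B\log\frac{1+\gamma u}{1+\gamma u_0}.$$

*The term $U$.* For $\varphi\ge0$, the arithmetic–geometric mean inequality gives $\prod_i\mathbb E\varphi(X_i)\le(Q\varphi)^n$. Also $(1+\delta F)^\gamma-(1+\gamma u_0)^\gamma\le2\delta F$. By (14) and (15),
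$$\log\mathbb Ee^{\gamma U}\le-\kappa n\|u_0\|^2+2bn\delta^2/\tau.\tag{16}$$

*The term $V$.* From $\log y\le y-1$ we get
$$h_u\le1_B\Big[\gamma(u-u_0)-\frac{\gamma^2(u-u_0)u_0}{1+\gamma u_0}\Big].$$
Since $Q(u-u_0)=0$, (15) and the Cauchy–Schwarz inequality give
$$Qh_u\le\delta^2\Big(\frac{2b}\tau+\frac\varepsilon{1-\gamma}\Big).\tag{17}$$

Let $V'=\sup_u\sum_i(h_u(X_i)-\mathbb Eh_u(X_i))$, so that $V\le V'+n\sup_uQh_u$. We have $|h_u|\le1_B|u-u_0|/(1-\gamma)$. Thus the centered summands are bounded by $4\tau/(1-\gamma)$, and each sum has variance at most $\sigma^2=n\varepsilon^2\delta^2/(1-\gamma)^2$. Symmetrization, the contraction principle [8, Theorem 4.12] and (c) give $\mathbb EV'\le C\delta\sqrt n$.

We use the following consequence of Klein and Rio [7, Theorem 1.1]. For a countable supremum $V'$ of sums of independent, centered, uniformly bounded variables, with variances of the sums at most $\sigma^2$, and for any $q>0$,
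$$\log\mathbb Ee^{qV'}\le C'(\mathbb EV'+\sigma^2),\tag{18}$$
where $C'$ depends only on $q$ and the uniform bound.

*Conclusion.* Take $q=\gamma^2/(1-\gamma)$. Hölder's inequality gives
$$\mathbb Ee^{\gamma^2(U+V)}\le(\mathbb Ee^{\gamma U})^\gamma(\mathbb Ee^{qV})^{1-\gamma}.$$
By (16), (17) and (18),
$$\log\mathbb Ee^{\gamma^2(U+V)}\le-\gamma\kappa n\|u_0\|^2+n\delta^2\Big(\frac C\tau+C\varepsilon+C_\tau\varepsilon^2\Big)+C_\tau\delta\sqrt n.$$
Here $C$ depends on neither $\tau$ nor $\varepsilon$, and $C_\tau$ does not depend on $\varepsilon$. Choose $\tau$, and then $\varepsilon$, so that the parenthesis is at most $\gamma\kappa/8$.

On a shell, $\|u_0\|^2\ge\delta^2/4$. Summing over its cells, we obtain
$$\mathbb E\sup_{\delta/2\le\|u\|\le\delta}e^{\gamma^2L(u)}\le Ce^{-\gamma\kappa n\delta^2/16}.$$
On the ball of radius $n^{-1/2}$, the same computation gives a constant bound. Finally, sum over the shells with $\delta=2^l\max(r,n^{-1/2})$, $l\ge1$, and add this ball when $r<n^{-1/2}$. ∎
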